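\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{A Classification of Gain Functions in the Variational Formula for Infinity-R\'{e}nyi Divergence with Applications to Information Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine which gain functions satisfy the guessing-based variational formula of Kurri, Kosut, and Sankar for the R\'{e}nyi divergence of order infinity. The gain may take either sign and need not be continuous, monotone, or concave, and the alphabet is arbitrary. In particular, the formula holds for every loss that diverges at zero, at any rate, although the shattering channels of earlier proofs can fail for such losses. For gains that are smallest at the origin, we also evaluate the variational expression when the formula fails. It is then either infinite or an explicit divergence whose sublevel sets are approximate differential privacy constraints. As an application, we obtain closed forms for the associated pointwise, opportunistic, and realizable leakages.
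\end{abstract}

\section{Introduction}
The R\'{e}nyi divergence of order infinity, $D_\infty(P_X\|Q_X)$, is the logarithm of the least constant $c$ with $P_X\le cQ_X$. It is the largest member of the family introduced by R\'{e}nyi~\cite{Renyi,VanH14}. It also gives the value of several worst-case privacy measures, including maximal realizable leakage~\cite{Issa}, pointwise maximal leakage~\cite{PML,PMLgen}, and pointwise maximal cost~\cite{PMC}.

R\'{e}nyi divergences of finite order have variational characterizations through relative entropies~\cite{Shayevitz,Anantharam} and through exponential moments~\cite{Birrell}. For order infinity, Kurri, Kosut, and Sankar~\cite[Theorem~1]{KKS} found a characterization through guessing:
\begin{align}\label{eq:intro}
D_\infty(P_X\|Q_X)=\sup_{P_{U|X}}\log\frac{\sup_{P_{\hat U}}\mathbb{E}_{U\sim P_U}[g(P_{\hat U}(U))]}{\sup_{P_{\hat U}}\mathbb{E}_{U\sim Q_U}[g(P_{\hat U}(U))]},
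\end{align}
where $P_U$ and $Q_U$ are the outputs of the channel $P_{U|X}$ on inputs $P_X$ and $Q_X$. They proved \eqref{eq:intro} on finite alphabets for every bounded, nonzero $g:[0,1]\to[0,\infty)$ with $g(t)\to g(0)=0$ as $t\to0$. The journal version~\cite[Theorem~3]{KSK} has the same hypotheses.

Both papers note that \eqref{eq:intro} also holds for $g(t)=\log t$, which violates these hypotheses. Further non-positive examples have appeared since. Kurri, Managoli, and Prabhakaran~\cite[Theorem~5]{KMP} obtained the case $g(t)=-t^{-\rho}$, $\rho>0$, and Saeidian \emph{et al.}~\cite[Theorem~2]{PMC} obtained the case $g(t)=t-1$. Each of these proofs uses a closed form for the inner supremum. In a related model, where the cost is a function of the number of guesses, \cite[Theorem~2]{KMP} covers all non-decreasing unbounded costs. To our knowledge, no general result was available for \eqref{eq:intro} with non-positive or sign-changing $g$.

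This paper gives a necessary and sufficient condition for \eqref{eq:intro}, on arbitrary measurable spaces (Theorem~\ref{thm:main}). We assume only that $g$ is bounded above, and bounded below near $t=1$. For a loss $\ell=-g\ge0$ whose minimal expected value is not identically zero, the condition is
\begin{align*}
\inf_t\ell(t)=0\qquad\text{or}\qquad\lim_{t\to0}\ell(t)=\infty.
\end{align*}
The second alternative is the main difficulty. The usual lower bound uses the shattering channels of Issa \emph{et al.}~\cite{Issa}, and there is a monotone loss for which all of these channels give the ratio $1$ (Appendix~\ref{app:shatter}). We construct a channel adapted to $\ell$ and certify it by Lagrangian duality. We also compute the right side of \eqref{eq:intro} for every gain that is smallest at the origin, whether or not it equals $D_\infty$ (Theorem~\ref{thm:value}).

We then apply these results to information leakage. Issa \emph{et al.}~\cite{Issa} define maximal cost leakage and maximal realizable cost by optimizing over all cost functions. We identify the fixed losses whose opportunistic and realizable leakages equal these two measures (Theorem~\ref{thm:loss}). We also give closed forms for gains with a positive baseline (Theorem~\ref{thm:gain}).

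\section{Gain Functions That Characterize R\'{e}nyi Divergence of Order Infinity}
We first fix the two quantities to be compared. Logarithms are natural.

\begin{definition}[R\'{e}nyi divergence of order $\infty$~\cite{VanH14}]
For probability measures $P_X$ and $Q_X$ on a measurable space $\mathcal{X}$,
\begin{align}
D_\infty(P_X\|Q_X)=\log\sup_{A:P_X(A)>0}\frac{P_X(A)}{Q_X(A)},
\end{align}
where $c/0=\infty$ for $c>0$.
\end{definition}

\begin{definition}[Gain function]\label{def:gain}
Let $I=[0,1]$ or $I=(0,1)$. A gain function is a map $g:I\to\mathbb{R}$ that is bounded above, and is bounded below on $I\cap[1-\delta,1]$ for some $\delta>0$. A guess on $n\ge2$ letters is a vector $r\in I^n$ with $\sum_ur_u=1$. For $w\in[0,\infty)^n$, let
\begin{align}
V_g(w)=\sup_{r}\sum_{u=1}^nw_u\,g(r_u),
\end{align}
where the supremum is over guesses. Define
\begin{align}\label{eq:Delta}
\Delta_g(P_X\|Q_X)=\sup_{P_{U|X}}\log\frac{V_g(P_U)}{V_g(Q_U)},
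\end{align}
where the supremum is over channels with $2\le|\mathcal{U}|<\infty$ for which the ratio is a positive real number, and $\sup\emptyset=-\infty$.
\end{definition}

Thus $\Delta_g$ is the right side of \eqref{eq:intro}. The choice $I=(0,1)$ accommodates gains such as $\log t$ that are $-\infty$ at zero. Write $g^+=\max\{g,0\}$ and
\begin{align}
M=\sup_Ig,\qquad L_\delta=\sup_{I\cap[0,\delta]}g,\qquad L=\lim_{\delta\downarrow0}L_\delta.
\end{align}
Then $-\infty\le L\le M<\infty$. Our main result is the following.

\begin{theorem}[Classification of gain functions]\label{thm:main}
Let $g$ be a gain function. The identity
\begin{align}\label{eq:main}
\Delta_g(P_X\|Q_X)=D_\infty(P_X\|Q_X)
\end{align}
holds for all $P_X,Q_X$ on every measurable space if and only if one of the following conditions holds:
\begin{itemize}
\item[(a)] $M>0$, $L=0$, and $V_g=V_{g^+}$;
\item[(b)] $M=0$ and $V_g$ is not identically zero;
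\item[(c)] $M<0$ and $L=-\infty$.
\end{itemize}
If none holds, then \eqref{eq:main} fails for some pair on a binary alphabet. If none holds and $g$ does not change sign, then $\Delta_g$ is bounded above by a constant depending only on $g$.
\end{theorem}

\begin{remark}
The condition $V_g=V_{g^+}$ is automatic when $g\ge0$. A sign-changing gain therefore satisfies \eqref{eq:main} only if its negative values have no effect on $V_g$. Appendix~\ref{app:sign} shows that this may or may not happen. In (b), $V_g\not\equiv0$ is automatic when $L<0$, by Lemma~\ref{lem:shatter} below.
\end{remark}

The proof of Theorem~\ref{thm:main} is in Section~\ref{sec:proofmain}. Call $\ell:I\to[0,\infty)$ a \emph{loss function} if $-\ell$ is a gain function, and write $H_\ell=-V_{-\ell}$ for the minimal expected loss. For functions of one sign, Theorem~\ref{thm:main} reads as follows.

\begin{corollary}\label{cor:sign}
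A gain function $g:[0,1]\to[0,\infty)$ satisfies \eqref{eq:main} for all pairs if and only if $g\not\equiv0$, $g(0)=0$, and $g$ is continuous at $0$. A loss function $\ell$ with $H_\ell\not\equiv0$ satisfies
\begin{align}
D_\infty(P_X\|Q_X)=\sup_{P_{U|X}}\log\frac{H_\ell(P_U)}{H_\ell(Q_U)}
\end{align}
for all pairs if and only if
\begin{align}\label{eq:losscond}
\inf_I\ell=0,\quad\text{or}\quad I=(0,1)\text{ and }\lim_{t\to0}\ell(t)=\infty.
\end{align}
\end{corollary}

In the first statement, sufficiency on finite alphabets is \cite[Theorem~1]{KKS}. The second statement contains the known losses $\log(1/t)$, $t^{-\rho}$, and $1-t$. It also covers, for example,
\begin{align*}
(1-t)^2,\quad(1-t)^2\log\tfrac1t,\quad\log\log\tfrac{3}{t},\quad e^{1/t},\quad\lceil1/t\rceil!\,.
\end{align*}

We next evaluate $\Delta_g$ when \eqref{eq:main} fails. A \emph{test} is a measurable map $T:\mathcal{X}\to[0,1]$, and we write $P_X[T]=\int T\,dP_X$. Let $\mathcal{R}_g$ be the set of pairs $(V_g(P_U),V_g(Q_U))$ over all channels with $2\le|\mathcal{U}|<\infty$.

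\begin{theorem}[Value of the variational expression]\label{thm:value}
Let $g$ be a gain function with $L=\inf_Ig<M$.
\begin{itemize}
\item[(i)] If $L>-\infty$, then $\mathcal{R}_g$ has the same closure as the set of points
\begin{align}\label{eq:range}
\big(L+(M-L)P_X[T],\ L+(M-L)Q_X[T]\big),
\end{align}
where $T$ ranges over all tests.
\item[(ii)] If $L\ge0$ or $M\le0$, let $\kappa=\min\{|L|,|M|\}/(M-L)$, which is $0$ when $L=-\infty$. Then
\begin{align}\label{eq:kappa}
\Delta_g(P_X\|Q_X)=\log\sup_{A}\frac{P_X(A)+\kappa}{Q_X(A)+\kappa},
\end{align}
where $A$ ranges over events with $P_X(A)+\kappa>0$.
\item[(iii)] If $L<0<M$, then $\Delta_g(P_X\|Q_X)=\infty$ whenever $P_X\ne Q_X$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:proofvalue}. The hypothesis covers every non-constant, non-decreasing gain (continuous at $0$, if $0\in I$), as well as the class of \cite{KKS}. So the robustness to $g$ found in \cite{KKS} persists beyond that class: in (ii), the gain matters only through the number $\kappa$.

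\begin{remark}
Without the hypothesis $L=\inf_Ig$, the numbers $L$ and $M$ do not determine $\Delta_g$, and we do not evaluate it in general. The gains $1$ and $1-t$ on $[0,1]$ both have $L=M=1$. The first has $\Delta_g\equiv0$. The second has $V_g(P_U)=1-\min_uP_U(u)$, and so $\Delta_g\ge\log2$ for $P_X=(1,0)$ and $Q_X=(\frac12,\frac12)$.
\end{remark}

\section{Applications to Information Leakage Measures}
In this section $P_{XY}$ is a distribution on a finite alphabet, and $y$ ranges over $\supp(Y)$. We first consider an adversary who minimizes a fixed loss. The following are the loss analogues of the measures in \cite[Section~IV]{KSK}.

\begin{definition}[Variants of maximal $\ell$-leakage]
For a loss function $\ell$, the pointwise maximal $\ell$-leakage is
\begin{align}
\Lambda_\ell(X\to y)=\sup_{U:U-X-Y}\log\frac{H_\ell(P_U)}{H_\ell(P_{U|Y=y})},
\end{align}
with the conventions of \eqref{eq:Delta}. The opportunistic and realizable versions are
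\begin{align}
\tilde\Lambda_\ell(X\to Y)&=-\log\sum_yP_Y(y)e^{-\Lambda_\ell(X\to y)},\\
\Lambda^{\mathrm{r}}_\ell(X\to Y)&=\max_y\Lambda_\ell(X\to y).
\end{align}
\end{definition}

\begin{theorem}[Maximal $\ell$-leakages]\label{thm:loss}
Let $\ell$ be a loss function with $H_\ell\not\equiv0$. If \eqref{eq:losscond} holds, then for every $P_{XY}$,
\begin{align}
\Lambda_\ell(X\to y)&=D_\infty(P_X\|P_{X|Y=y}),\label{eq:l1}\\
\tilde\Lambda_\ell(X\to Y)&=-\log\sum_y\min_{x\in\supp(X)}P_{Y|X}(y|x),\label{eq:l2}\\
\Lambda^{\mathrm{r}}_\ell(X\to Y)&=D_\infty(P_X\times P_Y\|P_{XY}).\label{eq:l3}
\end{align}
If \eqref{eq:losscond} fails, then all three identities fail when $X=Y$ is a uniform bit.
\end{theorem}

The right sides are the pointwise maximal cost~\cite{PMC}, the maximal cost leakage~\cite[Theorem~15]{Issa}, and the maximal realizable cost~\cite[Theorem~16]{Issa}. Theorem~\ref{thm:loss} applies, in particular, to the $\alpha$-loss of \cite{Liao} for every $\alpha\in(0,\infty]$.

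For $g\ge0$, the pointwise maximal $g$-leakage of \cite{KSK} is $\mathcal{L}_g(X\to y)=\Delta_g(P_{X|Y=y}\|P_X)$. The opportunistic and realizable versions are $\log\sum_yP_Y(y)e^{\mathcal{L}_g(X\to y)}$ and $\max_y\mathcal{L}_g(X\to y)$. All three are evaluated in \cite[Theorems~4 and~5]{KSK} when $L=0$. The next result treats an adversary who earns a positive amount even for a wrong guess.

\begin{theorem}[Gains with a positive baseline]\label{thm:gain}
Let $g$ be a gain function with $0<L=\inf_Ig<M$, and let $\kappa=L/(M-L)$. Then
\begin{align}\label{eq:g1}
\mathcal{L}_g(X\to y)=\log\max_{A\subseteq\mathcal{X}}\frac{P_{X|Y}(A|y)+\kappa}{P_X(A)+\kappa}.
\end{align}
Moreover, for $\epsilon\ge0$, $\delta=\kappa(e^\epsilon-1)$, and any distributions $P$ and $Q$, we have $\Delta_g(P\|Q)\le\epsilon$ if and only if
\begin{align}\label{eq:dp}
P(A)\le e^\epsilon Q(A)+\delta\quad\text{for all events }A.
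\end{align}
\end{theorem}

Condition \eqref{eq:dp} is the constraint that defines $(\epsilon,\delta)$-differential privacy~\cite{Dwork}. Thus the baseline of the gain plays the role of $\delta$. Theorems~\ref{thm:loss} and~\ref{thm:gain} are proved in Section~\ref{sec:proofleak}.

\section{Proofs}
We begin with some facts that are used throughout. Call a test \emph{positive} if $T(x)>0$ for all $x$. Then
\begin{align}\label{eq:tests}
e^{D_\infty(P_X\|Q_X)}=\sup_{T\text{ positive}}\frac{P_X[T]}{Q_X[T]}.
\end{align}
Indeed, ``$\ge$'' follows by integrating $P_X\le e^{D_\infty}Q_X$, and ``$\le$'' follows by taking $T=\eta+(1-\eta)\mathbf{1}_A$ with $\eta\downarrow0$.

On $[0,\infty)^n$, the function $V_g$ is a finite supremum of linear functions. Hence it is positively homogeneous, convex, and lower semicontinuous, and so it is continuous on every line segment. Our channels sometimes have an output letter of probability zero. This is harmless: by mixing a channel with the uniform one, we see that $\Delta_g$ is unchanged if all letters must have positive probability.

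When $L>-\infty$, we fix $\tau_j\in I$ with $\tau_j\to0$ and $g(\tau_j)\to L$. For fixed $n$ and large $j$, the vector
\begin{align}\label{eq:rj}
r^{(j)}=(\tau_j,\dots,\tau_j,1-(n-1)\tau_j)
\end{align}
is a guess. By Definition~\ref{def:gain}, there is a constant $B=B(g)>0$ such that $g(1-(n-1)\tau_j)\ge-B$ for large $j$.

\subsection{Two Lemmas}
The first lemma adapts the shattering argument of \cite{Issa,KKS}. Let $\mathsf{u}_n$ be the uniform distribution on $n$ letters.

\begin{lemma}\label{lem:shatter}
Every gain function satisfies $\limsup_nV_g(\mathsf{u}_n)\le L$. Suppose in addition that $L>-\infty$, and that $M=\sup_{I\setminus\{1\}}g$ or $L=\inf_Ig$. Then, for every test $T$, the point \eqref{eq:range} lies in the closure of $\mathcal{R}_g$.
\end{lemma}
\begin{proof}
At most $1/\delta$ entries of a guess exceed $\delta$. So the average of $g$ over any $n$ entries of a guess is at most $L_\delta+(M-L_\delta)/(n\delta)$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves the first statement. For $s\in[0,1]$, put
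\begin{align*}
p_n(s)=\Big(s,\underbrace{\tfrac{1-s}{n},\dots,\tfrac{1-s}{n}}_{n},0\Big).
\end{align*}
The same bound gives $\limsup_nV_g(p_n(s))\le sM+(1-s)L$.

For $t\in I\setminus\{1\}$, the guesses $(t,\tau_j,\dots,\tau_j,1-t-n\tau_j)$ with $j\to\infty$ give $V_g(p_n(s))\ge sg(t)+(1-s)L$. If $1\in I$ and $L=\inf_Ig$, the guess $(1,0,\dots,0)$ gives this inequality for $t=1$. Under either hypothesis, therefore, $V_g(p_n(s))\to sM+(1-s)L$. Finally, the channel $P_{U|X}(\cdot|x)=p_n(T(x))$ has $P_U=p_n(P_X[T])$ and $Q_U=p_n(Q_X[T])$.
\end{proof}

The second lemma is the main step. It produces a distribution and a nearly optimal guess for which almost all of the expected loss comes from letters of small total probability.

\begin{lemma}\label{lem:loss}
Let $\ell:(0,1)\to[0,\infty)$ satisfy $\ell(t)\to\infty$ as $t\to0$, and let $\eta\in(0,1)$. There are a probability vector $w$ and a guess $r$ such that, with $C=\sum_{u\ge2}w_u\ell(r_u)$,
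\begin{align}\label{eq:three}
\sum_{u\ge2}w_u<\eta w_1,\ \ w_1\ell(r_1)<\eta C,\ \ H_\ell(w)>(1-\eta)C.
\end{align}
\end{lemma}
\begin{proof}
The inequalities are homogeneous in $w$, so we need not normalize $w$.

\emph{Step 1: the dual function.} Let $\Gamma$ be the closure in $\mathbb{R}^2$ of the graph of $\ell$. Since $\ell$ diverges at zero, $\Gamma\subseteq(0,1]\times[0,\infty)$. For $v>0$, define
\begin{align}
\psi(v)=\inf_{0<t<1}\{t+v\ell(t)\}=\min_{(t,z)\in\Gamma}\{t+vz\}.
\end{align}
The minimum exists because the sublevel sets are compact. Fix a minimizer $(t(v),z(v))$ for each $v$, and set $\psi(0)=0$. On $(0,\infty)$, the function $\psi$ is positive, non-decreasing, and concave, and hence continuous. As $v\downarrow0$,
\begin{align}\label{eq:limits}
0<t(v)\le\psi(v)\to0,\qquad\psi(v)/v\ge z(v)\to\infty.
\end{align}
Here $\psi(v)\to0$ because $\limsup_{v\downarrow0}\psi(v)\le t$ for each $t\in(0,1)$, and $z(v)\to\infty$ because $t(v)\to0$. Summing the inequalities $w_u\ell(r_u)\ge\psi(w_u)-r_u$ gives
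\begin{align}\label{eq:dual}
H_\ell(w)\ge\sum_u\psi(w_u)-1.
\end{align}

\emph{Step 2: a reduction.} It suffices to find finitely many weights $w_u>0$ and points $(t_u,z_u)\in\Gamma$ such that, with $C_0=\sum_{u\ge2}w_uz_u$,
\begin{align}
&\sum_ut_u<1,\qquad\sum_{u\ge2}w_u<\eta w_1,\label{eq:AB}\\
&w_1z_1<\eta C_0,\qquad\sum_u\psi(w_u)-1>(1-\eta)C_0.\label{eq:CD}
\end{align}
Indeed, choose $r_u\in(0,1)$ with $(r_u,\ell(r_u))$ so close to $(t_u,z_u)$ that these strict inequalities persist. Append one letter of weight zero, and give it the guessing probability $1-\sum_ur_u\in(0,1)$. Then \eqref{eq:three} follows from \eqref{eq:dual}.

\emph{Step 3: the case where $v/t(v)\not\to0$ as $v\downarrow0$.} There are $b>0$ and arbitrarily small $v\le b/4$ with $t(v)\le v/b$. For such $v$, let $N=\lfloor b/(2v)\rfloor$, so that $b/4\le Nv\le b/2$. Give the first letter the weight $b/\eta$ and the point $(1/4,\ell(1/4))$. Give $N$ further letters the weight $v$ and the point $(t(v),z(v))$.

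Then $\sum_ut_u\le3/4$ and $\sum_{u\ge2}w_u\le b/2<\eta w_1$, which is \eqref{eq:AB}. Also $\sum_u\psi(w_u)\ge N\psi(v)\ge C_0$, and $C_0\ge bz(v)/4$ tends to infinity by \eqref{eq:limits}, while $w_1z_1$ is fixed. So \eqref{eq:CD} holds for small enough $v$.

\emph{Step 4: two separated scales.} We claim that for every $K>1$ there are $v,v'>0$ with
\begin{align}\label{eq:scales}
\psi(v)<\frac12,\ \ v'\le\frac vK,\ \ t(v')\le\frac{v'}{v},\ \ z(v')>Kz(v).
\end{align}
Choose $v_0>0$ with $\psi(v_0)<1/2$. Given $v_k\in(0,v_0]$, the continuous function $\psi(v)/v$ tends to infinity as $v\downarrow0$ and is less than $1/v_k$ at $v=v_k$. Hence there is $v_{k+1}\in(0,v_k)$ with
\begin{align}\label{eq:recursion}
\psi(v_{k+1})=v_{k+1}/v_k.
\end{align}
Since $\psi(v_{k+1})<1/2$, we have $v_k\to0$. Then \eqref{eq:limits} and \eqref{eq:recursion} give $v_{k+1}/v_k\to0$. For all large $k$, the pair $(v,v')=(v_k,v_{k+1})$ therefore satisfies the first three conditions in \eqref{eq:scales}.

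Suppose that the fourth fails for all large $k$. Then there is a constant $B_1$ with $z(v_k)\le B_1K^k$ for all $k$. By the definition of $\psi$,
\begin{align*}
\psi(v_j)\le t(v_{j+1})+v_jz(v_{j+1})\le\psi(v_{j+1})+B_1K^{j+1}v_j.
\end{align*}
Take $k\ge1$ so large that $v_{j+1}\le v_j/(2K)$ for all $j\ge k$. Summing over $j\ge k$ and using $\psi(v_j)\to0$ gives
\begin{align*}
\frac{v_k}{v_{k-1}}=\psi(v_k)\le\sum_{j\ge k}B_1K^{j+1}v_j\le2B_1K^{k+1}v_k.
\end{align*}
Thus $2B_1K^{k+1}v_{k-1}\ge1$ for all large $k$. But $v_{k+1}/v_k\to0$ implies $K^kv_k\to0$. This contradiction proves the claim.

\emph{Step 5: the case where $v/t(v)\to0$ as $v\downarrow0$.} Take $v,v'$ as in \eqref{eq:scales} with $K=4/\eta^2$, and let $N=\lfloor\eta v/(2v')\rfloor$. Since $v'\le\eta v/4$, we have
\begin{align}\label{eq:N}
\frac{\eta v}{4}\le Nv'\le\frac{\eta v}{2},\qquad t(v)+Nt(v')<\frac12+\frac\eta2<1.
\end{align}
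By the assumption of this case and \eqref{eq:limits}, we can choose $v''>0$ so small that
\begin{align}\label{eq:filler}
\frac{v''}{t(v'')}<\frac{\eta v}{2},\qquad t(v'')<\eta Nv'z(v').
\end{align}
Let $N''\ge0$ be the largest integer with $t(v)+Nt(v')+N''t(v'')<1$. Use a first letter of weight $v$, then $N$ letters of weight $v'$, then $N''$ letters of weight $v''$. Give each letter the point $(t(w_u),z(w_u))$. By the choice of $N''$,
\begin{align}\label{eq:slack}
1-t(v'')\le\sum_ut_u<1.
\end{align}
Since $N''<1/t(v'')$, \eqref{eq:N} and \eqref{eq:filler} give $Nv'+N''v''<\eta v$. This proves \eqref{eq:AB}. Next,
\begin{align*}
C_0\ge Nv'z(v')>\frac{\eta v}{4}\,Kz(v)=\frac{w_1z_1}{\eta}.
\end{align*}
Finally, $\psi(w_u)=t_u+w_uz_u$ for every letter, so \eqref{eq:slack} and \eqref{eq:filler} give
\begin{align*}
\sum_u\psi(w_u)-1\ge C_0-t(v'')>(1-\eta)C_0.
\end{align*}
This proves \eqref{eq:CD}.
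\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
We first prove sufficiency. In case (a), replacing $g$ by $g^+$ does not change $V_g$, $L$, or $M$. So in all three cases we may assume that $g$ does not change sign. Then $|V_g|$ is homogeneous and non-decreasing in each coordinate. If $D_\infty<\infty$, then $P_U\le e^{D_\infty}Q_U$ for every channel, and hence $\Delta_g\le D_\infty$.

For the reverse inequality, fix a positive test $T$, and put $s=P_X[T]>0$ and $s'=Q_X[T]>0$. By \eqref{eq:tests}, it suffices to show that
\begin{align}\label{eq:goal}
\Delta_g(P_X\|Q_X)\ge\log(s/s').
\end{align}
The following four cases cover (a), (b), and (c). When $M\le0$, we write $\ell=-g$.

\emph{Case 1: $M>0$ and $L=\inf_Ig=0$.} By Lemma~\ref{lem:shatter}, the point $(Ms,Ms')$ lies in the closure of $\mathcal{R}_g$. This gives \eqref{eq:goal}.

\emph{Case 2: $M\le0$ and $L=-\infty$.} Here $I=(0,1)$ and $\ell$ diverges at zero. Let $0<\eta<s$, and take $w$, $r$, and $C$ from Lemma~\ref{lem:loss}. Then $C>0$, $w_1>1/2$, and $1-w_1<\eta<s$. Define a channel by
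\begin{align*}
P_{U|X}(u|x)=\begin{cases}1-(1-w_1)T(x)/s,&u=1,\\ w_uT(x)/s,&u\ge2.\end{cases}
\end{align*}
Then $P_U=w$, $Q_U(u)=w_us'/s$ for $u\ge2$, and $0<Q_U(1)\le1<2w_1$. As $Q_U$ dominates a positive multiple of $w$, we have $H_\ell(Q_U)>0$. Using the guess $r$ against $Q_U$ gives
\begin{align*}
H_\ell(Q_U)\le2w_1\ell(r_1)+\frac{s'}{s}C\le\Big(2\eta+\frac{s'}{s}\Big)C.
\end{align*}
Hence $H_\ell(P_U)/H_\ell(Q_U)\ge(1-\eta)/(2\eta+s'/s)$. Letting $\eta\downarrow0$ gives \eqref{eq:goal}.

\emph{Case 3: $M=\sup_{I\setminus\{1\}}g=0$ and $-\infty<L<0$.} By Lemma~\ref{lem:shatter} applied to $1-T$, the point $(Ls,Ls')$ lies in the closure of $\mathcal{R}_g$. This gives \eqref{eq:goal}.

\emph{Case 4: the remainder of (b).} Now either $L=0$, or $I=[0,1]$ and $g(1)=0$. Choose $n$ such that $H_\ell$ is not identically zero on $[0,\infty)^n$. By monotonicity and homogeneity, $H_\ell>0$ on $(0,\infty)^n$. So
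\begin{align*}
h(\epsilon)=H_\ell(1,\epsilon,\dots,\epsilon)
\end{align*}
is concave on $[0,\infty)$ and positive for $\epsilon>0$. If $L=0$, the guesses \eqref{eq:rj} give $h(\epsilon)\le B\epsilon$. If $g(1)=0$, the guess $(1,0,\dots,0)$ gives $h(\epsilon)\le(n-1)\ell(0)\epsilon$. Thus $h(0)=0$, and by concavity $h(\epsilon)/\epsilon$ increases to some $c\in(0,\infty)$ as $\epsilon\downarrow0$. Consider the channel
\begin{align*}
P_{U|X}(\cdot|x)=\big(1-(n-1)\epsilon T(x),\epsilon T(x),\dots,\epsilon T(x)\big).
\end{align*}
By homogeneity, $H_\ell(P_U)/\epsilon\to cs$ and $H_\ell(Q_U)/\epsilon\to cs'$. This gives \eqref{eq:goal} and completes the proof of sufficiency.

We now prove necessity. Suppose that \eqref{eq:main} holds for all pairs on a binary alphabet. In particular, $\Delta_g$ is not bounded above.

If $M=0$ and $V_g\equiv0$, then $\Delta_g\equiv-\infty$. If $M<0$ and $L>-\infty$, the guesses \eqref{eq:rj} show that every probability vector $p$ satisfies
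\begin{align}\label{eq:bddloss}
|M|\le|V_g(p)|\le\max\{|L|,B\},
\end{align}
so $\Delta_g$ is bounded above. Hence $M\le0$ forces (b) or (c).

Let $M>0$. We first show that
\begin{align}\label{eq:mono}
w\le w',\ V_g(w)>0,\ V_g(w')>0\ \Longrightarrow\ V_g(w)\le V_g(w').
\end{align}
We may assume that $w\ne w'$ and $\sum_uw'_u=1$. Put $\lambda=\sum_uw_u\in(0,1)$. Take $P_X=(1,0)$, $Q_X=(\lambda,1-\lambda)$, and the channel with rows $w/\lambda$ and $(w'-w)/(1-\lambda)$. Then $P_U=w/\lambda$, $Q_U=w'$, and $D_\infty(P_X\|Q_X)=\log(1/\lambda)$. So \eqref{eq:main} gives $V_g(w)/(\lambda V_g(w'))\le1/\lambda$, which proves \eqref{eq:mono}.

Next, fix $w\ne0$. Since $M>0$, we have $V_{g^+}(w)>0$. Take any guess $r$ with $\beta=\sum_uw_ug^+(r_u)>0$. Let $w^0$ be obtained from $w$ by setting to zero the coordinates at which $g(r_u)\le0$. Then $V_g(w^0)\ge\beta>0$. On the segment from $w^0$ to $w$, the function $V_g$ is continuous, and by \eqref{eq:mono} it takes no value in $(0,V_g(w^0))$. Therefore $V_g(w)\ge V_g(w^0)\ge\beta$. Taking the supremum over $r$ gives $V_g\ge V_{g^+}$. The opposite inequality is clear, so $V_g=V_{g^+}$.

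In particular $V_g\ge0$, so $L\ge0$ by Lemma~\ref{lem:shatter}. Suppose that $L>0$. Given a probability vector $p$, use the guesses \eqref{eq:rj} with the last entry placed on a least likely letter. This gives
\begin{align}\label{eq:bddgain}
L/2\le V_{g^+}(p)\le M.
\end{align}
So $\Delta_g\le\log(2M/L)$, a contradiction. Hence $L=0$, and (a) holds.

Finally, suppose that $g$ does not change sign and satisfies none of (a), (b), (c). Then $V_g\equiv0$, or $M<0$ and $L>-\infty$, or $g\ge0$ and $L>0$. In each case $\Delta_g$ is bounded above, by \eqref{eq:bddloss} and \eqref{eq:bddgain} in the last two.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:value}}\label{sec:proofvalue}
For (i), an increasing affine change of $g$ changes $V_g$ on probability vectors by the same affine map. So we may assume that $L=0$ and $M=1$. Let $\mathcal{Z}$ be the closure of the set of points $(P_X[T],Q_X[T])$. It is compact and convex, and it contains $(a,a)$ for all $a\in[0,1]$. By Lemma~\ref{lem:shatter}, $\mathcal{Z}$ is contained in the closure of $\mathcal{R}_g$.

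Conversely, fix a channel and let $(a,b)=(V_g(P_U),V_g(Q_U))$. By symmetry, assume that $a\ge b$. Since $0\le g\le1$, each guess $r$ defines a test
\begin{align*}
T_r(x)=\sum_uP_{U|X}(u|x)g(r_u).
\end{align*}
We have $\sup_rP_X[T_r]=a$, and $Q_X[T_r]\le b$ for all $r$. By compactness, $(a,b')\in\mathcal{Z}$ for some $b'\le b$. The point $(a,b)$ lies between $(a,b')$ and $(a,a)$, so it belongs to $\mathcal{Z}$.

For (ii), if $\kappa=0$ then $L=0$, $M=0$, or $L=-\infty$, and \eqref{eq:kappa} follows from Theorem~\ref{thm:main}. Let $\kappa>0$. If $L>0$, the point \eqref{eq:range} equals
\begin{align*}
(M-L)\big(P_X[T]+\kappa,\ Q_X[T]+\kappa\big).
\end{align*}
If $M<0$, the point \eqref{eq:range} for the test $1-T$ is the negative of this vector. In both cases, (i) gives
\begin{align*}
\Delta_g(P_X\|Q_X)=\log\sup_T\frac{P_X[T]+\kappa}{Q_X[T]+\kappa}.
\end{align*}
Now $P_X[T]+\kappa=\int_0^1(P_X(T>\theta)+\kappa)\,d\theta$, and likewise for $Q_X$. So the supremum over tests equals the supremum over indicator functions.

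For (iii), use Lemma~\ref{lem:shatter} to choose $n$ with $V_g(\mathsf{u}_n)<0$. Let $\mathsf{e}=(1,0,\dots,0)$, so that $V_g(\mathsf{e})=M>0$. The function
\begin{align*}
\phi(s)=V_g\big((1-s)\mathsf{u}_n+s\mathsf{e}\big)
\end{align*}
is continuous on $[0,1]$. It has a largest zero $s_0\in(0,1)$ and is positive on $(s_0,1]$. Choose $A$ with $d=P_X(A)-Q_X(A)>0$, and let $\epsilon=\frac12\min\{s_0,1-s_0\}$. For $s_0<s<s_0+\epsilon$, the function $T=s+\epsilon(\mathbf{1}_A-Q_X(A))$ is a test. The channel $P_{U|X}(\cdot|x)=(1-T(x))\mathsf{u}_n+T(x)\mathsf{e}$ has
\begin{align*}
\frac{V_g(P_U)}{V_g(Q_U)}=\frac{\phi(s+\epsilon d)}{\phi(s)},
\end{align*}
which tends to infinity as $s\downarrow s_0$.\hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:loss} and~\ref{thm:gain}}\label{sec:proofleak}
Under $U-X-Y$, the distributions $P_U$ and $P_{U|Y=y}$ are the outputs of $P_{U|X}$ on the inputs $P_X$ and $P_{X|Y=y}$. So $\Lambda_\ell(X\to y)=\Delta_{-\ell}(P_X\|P_{X|Y=y})$, and Corollary~\ref{cor:sign} gives \eqref{eq:l1}. By Bayes' rule,
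\begin{align*}
e^{-D_\infty(P_X\|P_{X|Y=y})}=\min_{x\in\supp(X)}\frac{P_{Y|X}(y|x)}{P_Y(y)}.
\end{align*}
Averaging over $y$ gives \eqref{eq:l2}, and minimizing over $y$ gives \eqref{eq:l3}. If \eqref{eq:losscond} fails, then the three leakages are bounded above, by the last statement of Theorem~\ref{thm:main}. For a uniform bit $X=Y$, the right sides of \eqref{eq:l1}--\eqref{eq:l3} are infinite. This proves Theorem~\ref{thm:loss}.

Equation \eqref{eq:g1} is a case of \eqref{eq:kappa}. Also by \eqref{eq:kappa}, $\Delta_g(P\|Q)\le\epsilon$ if and only if $P(A)+\kappa\le e^\epsilon(Q(A)+\kappa)$ for all $A$. This is \eqref{eq:dp}, which proves Theorem~\ref{thm:gain}.\hfill$\square$

\appendices
\section{A Loss for Which Shattering Channels Fail}\label{app:shatter}
A shattering channel maps each $x$ to the uniform distribution on a set of $m_x$ letters, where these sets partition $\mathcal{U}$. Such channels give the lower bounds in \cite{KKS,KMP}. Consider the non-increasing loss
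\begin{align*}
\ell(t)=\big(\lceil1/t\rceil!\big)^2,\qquad0<t<1,
\end{align*}
with $P_X=(\frac34,\frac14)$ and $Q_X=(\frac14,\frac34)$. Take any shattering channel, and let $n=m_1+m_2$. Every letter has probability at least $1/(4n)$ under both $P_U$ and $Q_U$.

The uniform guess has expected loss $(n!)^2$. Any other guess has an entry below $1/n$, so its expected loss is at least $((n+1)!)^2/(4n)\ge(n!)^2$. Hence $H_\ell(P_U)=H_\ell(Q_U)$ for every shattering channel. By Theorem~\ref{thm:main}, the supremum of the ratio over all channels is nevertheless $3$.

\section{Two Gain Functions That Change Sign}\label{app:sign}
Both examples have $I=[0,1]$, $L=0$, and $M>0$.

Let $g(t)=t(2t-1)$. Since $g(t)\le g^+(t)\le t$, with equality at $t=0$ and $t=1$, we have $V_g(w)=V_{g^+}(w)=\max_uw_u$. So \eqref{eq:main} holds.

Let $g(t)=t(3-5t)$, for which $M=0.45$. Then
\begin{align*}
V_g(1,0.1)=\max_{0\le t\le1}\big(-0.2+3.7t-5.5t^2\big)<0.43,
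\end{align*}
whereas $V_{g^+}(1,0.1)\ge M$. So \eqref{eq:main} fails for some binary pair, although $g$ is bounded, smooth, concave, and zero at the origin.

\end{document}
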